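# Causal Interpretation of Peer Instruments under Strategic Rewiring: Substitutable Friends and Sparse Random Meetings

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether a potential peer's randomized treatment remains a causal instrumental variable (IV) when people choose their friends again after the assignment. Links need mutual consent and compete with one another, so one treatment can start a chain of broken and new links. We assume that friend choice is substitutable and size monotone, without transfers or link externalities, and that potential peers come from a sparse random graph with arbitrary homophily. Outcomes are heterogeneous functions of own treatment and a bounded exposure. For a given bound on the expected number of meetings, we show that the expected negative weight in the IV estimand is at most a constant times the largest pairwise meeting probability. This holds for any strength of competition and any equilibrium selection. If meeting probabilities are $O(1/n)$, outcomes and effects are bounded, and the first stage is nondegenerate, the IV estimator is root-$n$ consistent for a local average treatment effect in a single network. Conversely, every treatment-blind preference that violates our condition on choice generates, for suitable assignment probabilities, sparse economies in which the estimand has the wrong sign.

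## 1 Introduction

Interventions often change the networks through which their effects are supposed to spread. Access to savings accounts or microcredit, for instance, alters who interacts with whom (Comola and Prina, 2021; Banerjee et al., 2024). The relevant exposure is then computed on a network that people chose after seeing the assignment, and randomization does not make it exogenous.

Take the anti-conflict program of Paluck et al. (2016), and suppose that a student's acquaintance is invited to it. The student may join the acquaintance and leave two other invited friends behind. Alternatively, the acquaintance may take one of the student's invited friends away. In both cases, treating a peer lowers the student's number of treated friends. The adjustment need not stop there, since anyone who loses a friend looks for a replacement, who may drop someone else.

Hoshino (2023) shows that a potential peer's treatment identifies a local average treatment effect (LATE) under arbitrary dependence between links and potential outcomes. His links do not respond to treatment, so the monotonicity condition of Imbens and Angrist (1994) is automatic. Comola and Prina (2021) allow network changes in a linear model with conditionally exogenous networks. Gao (2024) allows both latent confounding and network changes, using the treatments of baseline friends as the IV. In her model the spillover coefficient is constant, and each link depends only on the pair involved, so links do not crowd one another out.

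Limit theorems for strategic network formation are given by Leung (2019) and Leung and Moon (2019). They allow externalities that we exclude, but they bound the strength of strategic interaction through a branching condition and restrict equilibrium selection.

Our aim is a LATE theorem with heterogeneous effects and strategic rewiring. We obtain one, up to an explicit error, when friends are substitutes and meetings are sparse and random. The condition on choice is qualitative, and no interaction parameter has to be small.

The proofs use ideas from matching theory. Substitutability is due to Kelso and Crawford (1982). Size monotonicity and the rural hospitals theorem that it implies appear in Alkan (2002), Fleiner (2003), and Hatfield and Milgrom (2005). Our fixed-point description of stability follows Adachi (2000) and the last two of these papers. Immorlica and Mahdian (2005) and Kojima and Pathak (2009) use vacant positions to stop rejection chains in two-sided markets with short random preference lists; see also Storms (2013). Units with a single potential peer play a related role here. Instead of following chains, we combine a counting inequality with a change of measure, which also works when the network has no two-sided structure.

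Section 2 isolates the role of preferences in a toy model without competition for peers. Section 3 contains the main theorem for a general network and its converse. Section 4 gives the convergence rate and a feasible confidence set. Proofs are collected in the appendix.

## 2 A one-sided choice model

Let $\mathcal I=\{1,\dots,n\}$ be the population and $d\in\{0,1\}^n$ a treatment assignment. We write $T+k$ for $T\cup\{k\}$. When the people in $T\subseteq\mathcal I\setminus\{i\}$ are willing to link with $i$, she chooses the friends $C_i^d(T)\subseteq T$. Throughout, $C_i^d(T)$ depends on $d$ only through $d_i$ and $(d_k)_{k\in T}$. There are no transfers, and the choice does not depend on links among other people.

**Assumption 2.1.** For all $i$, $d$, and $T\subseteq T'$:

(a) (substitutability) $C_i^d(T')\cap T\subseteq C_i^d(T)$;

(b) (size monotonicity) $|C_i^d(T)|\le|C_i^d(T')|$.

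Thus a person chosen from a large menu is still chosen from a smaller one, and more options never result in fewer friends. The assumption holds if $i$ decides on each link separately, which covers fixed networks and dyadic link formation. It also holds if she keeps her best few acceptable candidates, or if she maximizes additive link benefits minus a convex cost of degree, without ties. Rankings and benefits may depend on treatments in any direction.

Let $R_i$ and $U_i$ be the numbers of treated and untreated friends of $i$. Her exposure is
$$M_i=\mu_i(R_i,U_i)\in[0,\bar M],$$
where $\mu_i$ is nondecreasing in $R_i$ and nonincreasing in $U_i$. Examples are $\min(R_i,\bar M)$, $\mathbf 1\{R_i>0\}$, and the share $R_i/(R_i+U_i)$ with $0/0=0$.

Suppose for now that $i$'s potential peers have no other potential links. Changing the treatment of a peer $j$ may change his willingness to link and his appeal to $i$. It leaves the rest of her menu, say $T$, unchanged.

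**Proposition 2.1.** *Let $d^0$ and $d^1$ differ only in coordinate $j\ne i$, with $d_j^x=x$. Let $j\notin T$ and $T^0,T^1\in\{T,T+j\}$. Write $(R^x,U^x)$ for the numbers of treated and untreated members of $C_i^{d^x}(T^x)$ under $d^x$.*

*(i) Under Assumption 2.1, $R^1\ge R^0$ and $U^1\le U^0$.*

*(ii) If $i$'s rule ignores treatments and violates (a) or (b), then $R^1<R^0$ for some such $j,T,T^0,T^1$ and some treatments of the members of $T$.*

An untreated peer can only crowd treated friends out, whereas a treated peer makes up for anyone he displaces. Hence the monotonicity behind Hoshino's LATE theorem holds exactly in this model.

## 3 Linear social interaction models with a strategically rewired network

We now let every unit choose friends and be chosen. Potential links are the edges of an undirected *meeting graph* $H$, and $\mathcal P_i$ is the set of $i$'s neighbors in $H$. Choice rules are treated as fixed, so the analysis is conditional on preferences.

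**Assumption 3.1.** There are independent variables $\theta_i\in(0,1]$, possibly constant, given which the pairs $\{i,k\}$ meet independently with probabilities $\theta_i\theta_kq_{ik}$. The constants $q_{ik}=q_{ki}$ satisfy $q_{ik}\le\delta\le1/2$ and $\sum_kq_{ik}\le\lambda$.

The $q_{ik}$ may be related to preferences and outcomes in any way. This permits latent homophily, communities, and spatial structure. The $\theta_i$ allow random variation in sociability.

A network $A\subseteq H$, with friend sets $A_i$, is *pairwise stable* at $d$ if:

- $C_i^d(A_i)=A_i$ for every $i$; and
- no edge $ik\in H\setminus A$ has both $k\in C_i^d(A_i+k)$ and $i\in C_k^d(A_k+i)$.

This is the notion used in matching theory. Unlike in Jackson and Wolinsky (1996), a blocking pair may drop other links when it forms a new one.

Stable networks may be multiple or may fail to exist, so we use a weaker solution concept. Let $m=(m_{ik})$ be a binary array on the directed edges of $H$, where $m_{ik}=1$ means that $i$ is willing to link with $k$. Define
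$$O_i(m)=\{k\in\mathcal P_i:m_{ki}=1\},\qquad \Phi^d(m)_{ik}=\mathbf 1\{k\in C_i^d(O_i(m)+k)\}.$$
Start from $\underline m\equiv0$ and $\overline m\equiv1$, and repeatedly replace $(\underline m,\overline m)$ by $(\Phi^d(\overline m),\Phi^d(\underline m))$. Each round eliminates the willingness decisions that cannot be optimal given the current bounds.

**Proposition 3.1.** *Under Assumption 2.1, the iteration converges to arrays $\underline m(d)\le\overline m(d)$ satisfying*
$$\underline m(d)=\Phi^d(\overline m(d)),\qquad \overline m(d)=\Phi^d(\underline m(d)).\tag{3.1}$$
*Let $\underline A(d)$ and $\overline A(d)$ consist of the mutually willing pairs in these two arrays. Every pairwise stable network lies between $\underline A(d)$ and $\overline A(d)$.*

**Assumption 3.2.** The network formed under $d$ satisfies $\underline A(d)\subseteq A(d)\subseteq\overline A(d)$.

Such a network always exists. Its selection may depend on the whole assignment and the whole meeting graph.

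The researcher uses the IV
$$Z_i=\sum_{j\in\mathcal P_i}w_{ij}(D_j-p_j),\qquad w_{ij}\ge0,\quad \sum_jw_{ij}\le1 .$$
Putting all weight on one peer gives Hoshino's IV. Equal weights on the baseline friends $A_i(\mathbf 0)$ give a shift-share IV of the kind studied by Gao (2024). The researcher needs the outcomes, the realized exposures, and $Z_i$. She need not observe the rest of $H$ or the choice rules.

**Assumption 3.3.** The outcome is $Y_i=Y_i(D_i,M_i)$, where $M_i$ is computed on $A(D)$. The $D_j$ are independent Bernoulli variables with known probabilities $p_j\in(0,1)$. They are independent of the $\sigma$-field $\mathcal G$ generated by $H$, the selection rule, the potential outcomes, and the weights $w_{ij}$.

As in Hoshino (2023), friends affect the outcome only through the exposure. Potential outcomes may depend on $H$ arbitrarily.

### 3.1 Interpretation problems in the IV estimation

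Define the first stage and the IV estimand by
$$\pi=\frac1n\sum_i\mathbb E[Z_iM_i\mid\mathcal G],\qquad \beta^{iv}=\frac1{n\pi}\sum_i\mathbb E[Z_iY_i\mid\mathcal G].$$
With one peer per unit and a common $p_j$, this is Hoshino's two-stage least squares estimand.

Let $\Delta_jX$ be the change in $X$ when $D_j$ is switched from 0 to 1 and the whole network is formed again. Set $v_j=p_j(1-p_j)$. For $j\neq i$, let $\tau_{ij}=\Delta_jY_i/\Delta_jM_i$, with $0/0=0$. This is the causal effect of exposure on $i$, per unit of exposure, between the two levels induced by $D_j$.

Since $\mathbb E[(D_j-p_j)X\mid\mathcal G]=v_j\mathbb E[\Delta_jX\mid\mathcal G]$, we have
$$\pi\beta^{iv}=\frac1n\sum_{i,j}w_{ij}v_j\,\mathbb E[\tau_{ij}\Delta_jM_i\mid\mathcal G].\tag{3.2}$$
The total weights of compliers and defiers are
$$W_\pm=\frac1n\sum_{i,j}w_{ij}v_j\,\mathbb E[(\Delta_jM_i)_\pm\mid\mathcal G],$$
where $x_\pm=\max(\pm x,0)$, so that $\pi=W_+-W_-$. Our target is the average causal response of compliers, in the sense of Angrist and Imbens (1995):
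$$\beta^{late}=\frac1{nW_+}\sum_{i,j}w_{ij}v_j\,\mathbb E[\tau_{ij}(\Delta_jM_i)_+\mid\mathcal G].$$
We set it to zero if $W_+=0$. Otherwise it is a convex combination of causal effects.

Assumption 2.1 alone no longer rules out defiers, as two examples show.

**Example 3.1 (a triangle).** Let $i,j,k$ all meet. Unit $i$ accepts everyone. Unit $j$ always accepts $k$, and accepts $i$ only when $j$ is untreated. Unit $k$ keeps one friend: he prefers a treated $j$ to $i$, and rejects an untreated $j$. Then $A_i=\{j,k\}$ if $D_j=0$ and $A_i=\emptyset$ if $D_j=1$. Hence $R_i=D_k(1-D_j)$ decreases in $D_j$.

**Example 3.2 (no short cycles).** Take a 3-regular bipartite graph of arbitrarily large girth, with its edges partitioned into perfect matchings labeled 1, 2, 3. Everyone keeps one friend. One side prefers lower labels and the other prefers higher labels, so all three matchings are stable. Select matching 1 when the number of treated units is even, and matching 2 otherwise. If $p_j=1/2$ and the IV is the treatment of the neighbor in matching 3, each unit is a defier with probability $1/4$.

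Thus a locally tree-like meeting graph is not enough. Long-range effects must also be controlled.

### 3.2 Causal interpretation of the IV estimation

Define
$$\eta=\min_i\frac{\mathbb E[\theta_ie^{-2\lambda\theta_i}]}{\mathbb E[\theta_i]},\qquad \kappa=\frac{\lambda(\lambda+2)}{\eta}\le\lambda(\lambda+2)e^{2\lambda}.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1–3.3, the following hold for every $n$.*

*(i) For each $d$, the expected fraction of units with $\underline A_i(d)\ne\overline A_i(d)$ is at most $\kappa\delta$.*

*(ii) $\mathbb E[W_-]\le\bar M\kappa\delta$.*

*(iii) If $|\tau_{ij}|\le\bar\tau$ for all $i\neq j$, then for all $t,\pi_0>0$,*
$$\Pr\left(|\beta^{iv}-\beta^{late}|>t,\ \pi\ge\pi_0\right)\le\frac{2\bar\tau\bar M\kappa\delta}{\pi_0t}.$$

**Remark 3.1 (LATE interpretation).** The bounds do not involve the choice rules, their response to treatment, or the selection rule. If $\delta=O(1/n)$, the expected negative weight is $O(1/n)$, even when the experiment rewires a large fraction of all links. Part (i) then says that the expected number of units whose friends depend on equilibrium selection stays bounded.

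**Remark 3.2 (the size of the bound).** The order $\delta$ in (ii) cannot be improved. Take three groups of $N$ units with the roles in Example 3.1, breaking ties by index. Let units in different groups meet with probability $\delta=1/N$. A given unit lies in an isolated triangle with probability $N^2\delta^3(1-\delta)^{6N-6}\ge e^{-6}\delta$.

The constant $\kappa$ is large, so the bound is informative only for large meeting pools. If $\delta=O(\lambda/n)$, it vanishes whenever $\lambda\le a\log n$ with $a<1/2$. If the $\theta_i$ are uniform on $(0,1]$ and $\lambda\ge1$, integration gives $\eta\ge1/(4\lambda^2)$, and $\lambda=o(n^{1/5})$ suffices.

**Remark 3.3 (violations do not cascade).** Suppose that a fixed set of $\zeta n$ units make arbitrary willingness decisions. In the iteration defining $\underline m$ and $\overline m$, hold their entries at 0 and 1, respectively. If the other units satisfy Assumption 2.1, and Assumptions 3.1–3.3 hold with these bounds, then
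$$\mathbb E[W_-]\le\bar M\{\zeta+\kappa(\delta+\zeta)\}.$$

### 3.3 Necessity of the substitutes condition

Let $c$ be the choice rule of a strict preference over subsets of a finite set of *kinds* of people. A unit *follows $c$* if she applies $c$ to the kinds on her menu and takes the lowest-indexed person of each chosen kind. Her preferences ignore treatments.

If $c$ satisfies (a) and (b), so does this rule, and Theorem 3.1 applies. Every other $c$ can reverse the sign of the estimand.

**Theorem 3.2.** *Suppose that $c$ violates (a) or (b). Then there is a sequence of economies, with suitable assignment probabilities and IV weights, such that:*

*(i) Assumptions 3.1 and 3.3 hold, with $\lambda$ bounded and $\delta=O(1/n)$;*

*(ii) every unit either follows $c$ or satisfies Assumption 2.1, and $A(d)$ is pairwise stable for every $d$;*

*(iii) every potential outcome is strictly increasing in exposure;*

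*(iv) in probability, $\pi$ converges to a positive limit and $\beta^{iv}$ to a negative limit.*

## 4 Statistical inference

### 4.1 Estimation from a single network

The sample analog of $\beta^{iv}$ is $\hat\beta=\sum_iZ_iY_i/\sum_iZ_iM_i$. Let $\varepsilon_i=Y_i-\beta^{late}M_i$.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 3.1–3.3 hold, with $n\delta\le\Lambda$, $|Y_i|\le\bar Y$, and $|\tau_{ij}|\le\bar\tau$. Let $\Lambda,\bar M,\bar Y,\bar\tau$ be fixed. There is a constant $B$, depending only on these four numbers, such that:*

*(i) for any fixed assignments $d,d'$ that differ in one coordinate,*
$$\mathbb E\left[\,|\{i:A_i(d)\ne A_i(d')\}|^2\right]\le B;$$

*(ii) $\mathbb E\left|n^{-1}\sum_iZ_i\varepsilon_i\right|\le Bn^{-1/2}$.*

*If also $\Pr(\pi\ge\pi_0)\to1$ for some $\pi_0>0$, then $\hat\beta-\beta^{late}=O_P(n^{-1/2})$.*

Part (i) derives limited interference from the model of network formation, so it need not be assumed separately.

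### 4.2 Subset analysis

We do not derive the limiting distribution of the full-sample estimator. A random subset, however, yields a confidence set that requires no knowledge of the dependence structure.

**Proposition 4.1.** *Maintain the assumptions in the first two sentences of Theorem 4.1. Suppose that $n^{-1}\sum_iZ_i^2\varepsilon_i^2$ exceeds a positive constant with probability approaching one. Draw a sample $\mathcal I'$ of $n'$ units uniformly with replacement, independently of everything else, where $n'\to\infty$ and $n'/n\to0$. Then*
$$\left\{b:\ \Big|\sum_{i\in\mathcal I'}Z_i(Y_i-bM_i)\Big|\le z_{1-\alpha/2}\Big(\sum_{i\in\mathcal I'}Z_i^2(Y_i-bM_i)^2\Big)^{1/2}\right\}$$
*contains $\beta^{late}$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

## Appendix A Proofs

We drop the indices of $C_i^d$ when they are clear. Assumption 2.1 has two standard consequences:
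$$C(T')\subseteq T\subseteq T'\ \Longrightarrow\ C(T)=C(T'),\tag{A.1}$$
$$C(T+k)=C(C(T)+k).\tag{A.2}$$
For (A.1), part (a) gives $C(T')\subseteq C(T)$, and part (b) forces equality. For (A.2), part (a) gives $C(T+k)\subseteq C(T)+k\subseteq T+k$, so (A.1) applies.

### A.1 Proofs of results in Section 2

**Proof of Proposition 2.1.** (i) The set $A^*=C_i^{d^x}(T)$ does not depend on $x$. Let $R^*$ and $U^*$ count its treated and untreated members. For $A^x=C_i^{d^x}(T^x)$, Assumption 2.1 gives $A^x\setminus\{j\}\subseteq A^*$ and $|A^x|\ge|A^*|$.

When $x=0$, the inclusion gives $R^0\le R^*$, and the size inequality then gives $U^0\ge U^*$. When $x=1$, the inclusion gives $U^1\le U^*$, and the size inequality gives $R^1\ge R^*$.

(ii) If (a) and (b) held for all pairs $T\subset T+j$, they would hold for all nested pairs by induction. So one of two cases occurs.

If some $k\in T$ belongs to $C(T+j)\setminus C(T)$, treat only $k$ within $T$, and take $T^0=T+j$ and $T^1=T$. Then $R^0=1$ and $R^1=0$.

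If $|C(T+j)|<|C(T)|$, treat all of $T$, and take $T^0=T$ and $T^1=T+j$. Then $R^1=|C(T+j)|<|C(T)|=R^0$. ∎

### A.2 Proofs of results in Section 3

**Proof of Proposition 3.1.** By (a), $\Phi^d$ reverses order. By induction, the lower arrays increase, the upper arrays decrease, and the lower arrays remain below the upper ones. Every fixed point of $\Phi^d$ remains between them. Finiteness gives convergence and (3.1).

Let $A$ be pairwise stable, and put $m_{ik}=\mathbf 1\{k\in C_i(A_i+k)\}$. The mutually willing pairs are exactly the edges of $A$. A member $k$ of $O_i(m)\setminus A_i$ is rejected from $A_i+k$, and hence from $O_i(m)$. By (A.1), $C_i(O_i(m))=A_i$. By (A.2), $\Phi^d(m)=m$. ∎

We next prove four lemmas, each under the assumptions of Theorem 3.1.

**Lemma A.1.** *Fix $d$ and $i$, and write $\underline O=O_i(\underline m)$ and $\overline O=O_i(\overline m)$. If $C_i(\overline O)\subseteq\underline O$, then*
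$$\underline A_i=A_i=\overline A_i=C_i(\overline O),\qquad \underline m_{ik}=\overline m_{ik}=\mathbf 1\{k\in C_i(A_i+k)\}\quad(k\in\mathcal P_i).$$

*Proof.* By (A.1), $C_i(\underline O)=C_i(\overline O)=:A^*$. By (3.1) and (A.2), both $\underline m_{ik}$ and $\overline m_{ik}$ equal $\mathbf 1\{k\in C_i(A^*+k)\}$. Therefore
$$\overline A_i=\{k\in\overline O:\underline m_{ik}=1\}=C_i(\overline O),\qquad \underline A_i=\{k\in\underline O:\overline m_{ik}=1\}=C_i(\underline O).\qquad∎$$

Now consider any graph $H'$ on $\mathcal I$, an assignment $d$, and a set $S\subseteq\mathcal I$. Let $F$ consist of $S$ and its neighbors in $H'$. Let $V(H',S)$ be the sum of the $H'$-degrees of the members of $F$.

A pair $(m,m')$ of arrays on $H'$ is an *$F$-solution* if
$$m_{ik}=\Phi^d(m')_{ik},\qquad m'_{ik}=\Phi^d(m)_{ik}\qquad\text{whenever }i\notin F,$$
where $\Phi^d$ is computed on $H'$. The members of $F$ are thus free to behave in any way. Let $\mathcal M$ be the set of arrays that occur in some $F$-solution. It is nonempty by (3.1).

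A *leaf* is a unit with exactly one neighbor. A leaf $i\notin F$ with neighbor $k$ is *ambiguous* if $C_i^d(\{k\})=\{k\}$ and $m_{ki}$ is not constant over $\mathcal M$. Let $\mathcal L(H',d,S)$ be the set of leaves that are ambiguous or lie in $F$. This set increases with $S$, since enlarging $F$ removes constraints.

**Lemma A.2 (counting).** $|\mathcal L(H',d,S)|\le V(H',S)$.

*Proof.* Let $m^+$ and $m^-$ be the entrywise maximum and minimum over $\mathcal M$, and put $O_i^\pm=O_i(m^\pm)$. Fix $i\notin F$.

Suppose that $k\in C_i(O_i^+)$. Then $m^+_{ki}=1$. By (a), $k$ is chosen from $O_i(m')+k$ for every $m'\in\mathcal M$, so $m^-_{ik}=1$. Hence
$$|C_i(O_i^+)|\le\sum_km^-_{ik}m^+_{ki}.$$

Suppose next that $m^+_{ik}m^-_{ki}=1$. Then $k\in O_i^-$, and $k\in C_i(O_i(m'))$ for some $m'\in\mathcal M$. By (a), $k\in C_i(O_i^-)$. Hence
$$|C_i(O_i^-)|\ge\sum_km^+_{ik}m^-_{ki}.$$

Subtract these inequalities and sum over $i\notin F$. The terms with $k\notin F$ cancel when $i$ and $k$ are interchanged. This leaves
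$$\sum_{i\notin F}\left(|C_i(O_i^+)|-|C_i(O_i^-)|\right)\le\#\{\text{edges between }F\text{ and }\mathcal I\setminus F\}.$$
Each summand is nonnegative by (b), and an ambiguous leaf contributes one.

Finally, the only edge of a leaf in $F$ has both ends in $F$. So the number of crossing edges plus the number of leaves in $F$ is at most $V(H',S)$. ∎

Return to the graph $H$. For assignments $d,d'$ and $k\in\mathcal P_i$, call $(i,k)$ a *witness* for $(d,d')$ if, across the four arrays
$$\underline m(d),\quad\overline m(d),\quad\underline m(d'),\quad\overline m(d'),$$
the entry $m_{ik}$ always equals one and the entry $m_{ki}$ is not constant.

Consider pairs $(i_1,k_1),\dots,(i_r,k_r)$ with $k_s\in\mathcal P_{i_s}$, where the $i_s$ are distinct and pairwise nonadjacent. The *pruned graph* $H^\circ$ is obtained by deleting every edge at $i_s$ except $i_sk_s$, for each $s$. Put $Q=\bigcup_s(\mathcal P_{i_s}\setminus\{k_s\})$.

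**Lemma A.3 (pruning).** *Suppose that these pairs are witnesses for $(d,d')$. If $S\supseteq Q$ and $d,d'$ agree outside $S$, then $i_1,\dots,i_r\in\mathcal L(H^\circ,d,S)$.*

*Proof.* Let $F$ consist of $S$ and its neighbors in $H^\circ$, and restrict the four arrays to $H^\circ$.

A unit outside $F\cup\{i_1,\dots,i_r\}$ has lost no edge. Moreover, $d$ and $d'$ agree on that unit and its neighbors. Its equations (3.1), for both assignments, therefore hold on $H^\circ$ with the map $\Phi^d$.

For $i_s\notin F$, the equality $\underline m_{i_sk_s}(d)=1$ and (a) give $C_{i_s}^d(\{k_s\})=\{k_s\}$. The equation of this leaf therefore requires $m_{i_sk_s}=1$, which holds in all four arrays.

Both restricted pairs are thus $F$-solutions at $d$. Since $m_{k_si_s}$ varies across the four arrays, each $i_s\notin F$ is ambiguous. ∎

**Lemma A.4 (change of measure).** *Let $r\in\{1,2\}$. Fix distinct $i_1,\dots,i_r$, and fix $k_1,\dots,k_r\notin\{i_1,\dots,i_r\}$. Let $E$ be the event that the $i_s$ are pairwise nonadjacent and $k_s\in\mathcal P_{i_s}$ for all $s$. Let $\Xi_r$ contain each unit independently with probability $r\delta$, independently of $H$. If $f(H',S)\ge0$ is nondecreasing in $S$, then*
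$$\mathbb E[\mathbf 1_Ef(H^\circ,Q)]\le\eta^{-r}\,\mathbb E\left[\mathbf 1\{\mathcal P_{i_s}=\{k_s\}\text{ for all }s\}f(H,\Xi_r)\right].$$

*Proof.* Condition on the edges that avoid $i_1,\dots,i_r$ and on the $\theta$'s of all other units. This fixes $H^\circ$, which consists of those edges and the edges $i_sk_s$.

Given also the $\theta_{i_s}$, the edges $i_sk_s$ are all present with probability $\prod_s\theta_{i_s}\theta_{k_s}q_{i_sk_s}$. Independently of those edges, each unit outside $\{i_1,\dots,i_r\}$ enters $Q$ independently with probability at most $r\delta$. The conditional expectation on the left is therefore at most
$$\Big(\prod_s\mathbb E[\theta_{i_s}]\,\theta_{k_s}q_{i_sk_s}\Big)\,\mathbb E_{\Xi_r}f(H^\circ,\Xi_r).$$

The event on the right is $\{H=H^\circ\}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, its conditional probability is at least
$$\prod_s\mathbb E\left[\theta_{i_s}e^{-2\lambda\theta_{i_s}}\right]\theta_{k_s}q_{i_sk_s}.$$
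The claim follows from the definition of $\eta$. ∎

**Proof of Theorem 3.1.** Call $i$ *exceptional at $d$* if there are $k\in\mathcal P_i$ and an assignment $d'$, equal to $d$ outside $\mathcal P_i\setminus\{k\}$, such that $(i,k)$ is a witness for $(d,d')$. The choice $d'=d$ is allowed. Let $e_i(d)$ indicate this event.

*Step 1: few units are exceptional.* If $i$ is exceptional through $k$, Lemma A.3 gives $i\in\mathcal L(H^\circ,d,\mathcal P_i\setminus\{k\})$. This event does not involve $d'$. Apply Lemma A.4 with $r=1$ and $f(H',S)=\mathbf 1\{i\in\mathcal L(H',d,S)\}$, and sum over $i$ and $k$. Lemma A.2 gives
$$\sum_i\mathbb E[e_i(d)]\le\eta^{-1}\mathbb E|\mathcal L(H,d,\Xi_1)|\le\eta^{-1}\mathbb E[V(H,\Xi_1)].$$

We have $V(H,S)\le\sum_{l\in S}V(H,\{l\})$. Also, $V(H,\{l\})$ is twice the degree of $l$ plus the number of paths of length two starting at $l$. Its mean is at most $2\lambda+\lambda^2$. Hence
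$$\frac1n\sum_i\mathbb E[e_i(d)]\le\kappa\delta.\tag{A.3}$$

*Step 2: other units have determined links.* Suppose that $e_i(d)=0$, and let $k\in C_i(O_i(\overline m))$. Then $\underline m_{ik}=\overline m_{ik}=1$ and $\overline m_{ki}=1$. Since $(i,k)$ is not a witness for $(d,d)$, also $\underline m_{ki}=1$. Lemma A.1 therefore applies. Together with (A.3), this proves (i).

*Step 3: other units are not defiers.* Let $j\in\mathcal P_i$, and let $d^0,d^1$ differ only at $j$, with $d^x_j=x$. Suppose that $e_i(d^0)=e_i(d^1)=0$. Write
$$A^x=A_i(d^x),\qquad C^x=C_i^{d^x},\qquad T=(A^0\cup A^1)\setminus\{j\}.$$
We claim that $C^x(A^x\cup T)=A^x$.

Take $k\in T\setminus A^x$. Then $k\in A^{1-x}$, so by Step 2 both arrays at $d^{1-x}$ have $m_{ik}=m_{ki}=1$. Suppose that $k\in C^x(A^x+k)$. By Lemma A.1, both arrays at $d^x$ then have $m_{ik}=1$. They have $m_{ki}=0$ because $k\notin A^x$. So $(i,k)$ is a witness for $(d^x,d^{1-x})$. As $j\in\mathcal P_i\setminus\{k\}$, this contradicts $e_i(d^x)=0$.

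Thus every $k\in T\setminus A^x$ is rejected from $A^x+k$, and by (a) from $A^x\cup T$. By (A.1), $C^x(A^x\cup T)=C^x(A^x)$. The last set equals $A^x$ by Lemma A.1 and (A.1). This proves the claim.

Since $A^x\cup T\in\{T,T+j\}$, Proposition 2.1(i) gives $M_i(d^1)\ge M_i(d^0)$.

*Step 4: the weights.* Let $D^{j,x}$ be $D$ with coordinate $j$ set to $x$. For $j\in\mathcal P_i$, Step 3 gives
$$(\Delta_jM_i)_-\le\bar M\{e_i(D^{j,0})+e_i(D^{j,1})\}.$$
Because $v_j\le\min(p_j,1-p_j)$,
$$v_j\,\mathbb E[(\Delta_jM_i)_-\mid\mathcal G]\le\bar M\,\mathbb E[e_i(D)\mid\mathcal G].$$
Now use $\sum_jw_{ij}\le1$, the independence of $D$ and $H$, and (A.3). This proves (ii).

By (3.2) and the definition of $\beta^{late}$,
$$\left|\frac1n\sum_i\mathbb E[Z_i(Y_i-\beta^{late}M_i)\mid\mathcal G]\right|=\left|\frac1n\sum_{i,j}w_{ij}v_j\,\mathbb E[(\tau_{ij}-\beta^{late})(\Delta_jM_i)_-\mid\mathcal G]\right|\le2\bar\tau W_-.\tag{A.4}$$
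When $\pi>0$, the left side is $\pi|\beta^{iv}-\beta^{late}|$. Markov's inequality gives (iii). ∎

**Proof of Remark 3.3.** Let $S_0$ be the set of unrestricted units. Equations (3.1) hold for all units outside $S_0$. Include $S_0$ in $S$ when applying Lemmas A.2 and A.3, whose proofs use only the choice rules of units outside $F$. Step 1 then bounds the expected number of exceptional units outside $S_0$ by
$$\eta^{-1}\mathbb E[V(H,\Xi_1\cup S_0)]\le n\kappa(\delta+\zeta).$$
Steps 2 and 3 use only $i$'s own rule. In Step 4, set $e_i\equiv1$ on $S_0$. ∎

**Proof of Theorem 3.2.** Apply Proposition 2.1(ii) to $c$. This gives a set of kinds $T$, a kind $j$, menus $T^0,T^1$, and treatments $(d_l)_{l\in T}$ for which $R^1<R^0=:r$. Set $M_i=\min(R_i,|T|+1)$ and $\theta_i=1$. Fix $L\ge1$ such that $2|T|e^{-L}\le1/4$.

Take $N$ focal units who follow $c$, and $N$ partners of each kind in $T+j$. A focal unit meets each partner of a kind in $T$ with probability $L/N$, and each partner of kind $j$ with probability $1/N$.

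Partners of kinds in $T$ accept everyone. A partner of kind $j$ with treatment $x$ accepts everyone if $j\in T^x$, and nobody otherwise. Each focal unit takes her chosen set from the willing partners she meets. This network is pairwise stable because $c$ maximizes a strict preference.

Assign each partner of kind $l\in T$ the treatment $d_l$ with probability $1-e^{-L}$. All other assignment probabilities equal $1/2$. A focal unit who meets exactly one partner of kind $j$ puts IV weight one on him. The remaining focal units and all partners have $Z_i=0$.

The probability of meeting exactly one partner of kind $j$ tends to $e^{-1}$. Given this event, with probability at least $3/4$ all kinds in $T$ are met and the lowest-indexed members met have the prescribed treatments. In that case the IV lowers $g_i:=\mathbf 1\{M_i\ge r\}$ by one. Otherwise it raises $g_i$ by at most one.

The meeting sets of focal units are independent, and the distribution of the kinds met converges. By the law of large numbers, for some $a>0$ and $b\in\mathbb R$,
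$$\frac1N\sum_{i\text{ focal}}\mathbb E[Z_ig_i\mid\mathcal G]\overset p\to-a,\qquad \frac1N\sum_{i\text{ focal}}\mathbb E[Z_iM_i\mid\mathcal G]\overset p\to b.$$

Add $KN$ auxiliary units and a separate pool of $N$ partners who accept everyone and have $Z_i=0$. Each auxiliary unit meets each pool member with probability $1/N$. She keeps the lowest-indexed one she meets, if any, and puts IV weight one on him. Choose the integer $K$ so that
$$b':=b+K(1-e^{-1})/4>0.$$
Then $n\pi/N\overset p\to b'$, and $n/N$ is constant.

Finally, let $Y_i=g_i+\epsilon M_i$ for focal units and $Y_i=\epsilon M_i$ for everyone else, where $0<\epsilon<a/b'$. All potential outcomes are strictly increasing in exposure, and $\beta^{iv}\overset p\to\epsilon-a/b'<0$. ∎

### A.3 Proofs of results in Section 4

**Proof of Theorem 4.1.** We may take $\lambda=\Lambda$, so that $\eta\ge e^{-2\Lambda}$.

(i) Let $d,d'$ differ at $j$, and let $X$ be the set of units $i$ for which some $(i,k)$ is a witness for $(d,d')$. We first show that
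$$\{i:A_i(d)\ne A_i(d')\}\subseteq X\cup(\mathcal P_j+j).\tag{A.5}$$

If $i\notin\mathcal P_j+j$, her rule on subsets of $\mathcal P_i$ is the same under both assignments. Let $O^\cup$ and $O^\cap$ be the union and intersection of $O_i(m)$ over the four arrays. Any $k\in C_i(O^\cup)$ has $m_{ik}=1$ in all four, by (a) and (3.1). So $i\notin X$ implies $C_i(O^\cup)\subseteq O^\cap$. By (A.1) and Lemma A.1, $A_i(d)=A_i(d')=C_i(O^\cup)$. This proves (A.5).

Next,
$$|X|^2\le\sum_{i\in X}(1+|\mathcal P_i|)+\#\{(i,i')\in X^2:i\ne i',\ ii'\notin H\}.$$
For the first term, apply Lemmas A.3 and A.4 with $r=1$ and
$$f(H',S)=(2+|S|)\,\mathbf 1\{i\in\mathcal L(H',d,S+j)\}.$$
For the second, apply them with $r=2$ and
$$f(H',S)=\mathbf 1\{i,i'\in\mathcal L(H',d,S+j)\}.$$
Summing over units and their retained neighbors, and using Lemma A.2, we obtain
$$\mathbb E|X|^2\le\eta^{-1}\mathbb E\left[(2+|\Xi_1|)V(H,\Xi_1+j)\right]+\eta^{-2}\mathbb E\left[V(H,\Xi_2+j)^2\right].$$

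The graph $H$ is stochastically contained in an Erdős–Rényi graph with edge probability $\delta\le\Lambda/n$. In that graph, the degree of a unit and the number of paths of length two from it have second moments bounded in terms of $\Lambda$. By Minkowski's inequality, $\mathbb E[V(H,S)^2]\le B'|S|^2$ for every fixed $S$, where $B'$ depends only on $\Lambda$.

The sets $\Xi_r$ are independent of $H$, and their sizes are binomial with mean at most $2\Lambda$. Hence $\mathbb E|X|^2$ is bounded in terms of $\Lambda$, and (A.5) proves (i).

(ii) Let $G=\sum_iZ_i\varepsilon_i$. The coefficient $\beta^{late}$ is $\mathcal G$-measurable, and each summand is bounded by $\bar Y+\bar\tau\bar M$ in absolute value. Switching $D_j$ changes the $i$th summand only if $i\in\mathcal P_j+j$ or $A_i$ changes. By (A.5) and the bound on $\mathbb E|X|^2$, we have $\mathbb E[(\Delta_jG)^2]=O(1)$ uniformly in $j$.

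For independent Bernoulli variables, the Efron–Stein inequality (Steele, 1986) states that
$$\operatorname{Var}(G\mid\mathcal G)\le\sum_jv_j\,\mathbb E[(\Delta_jG)^2\mid\mathcal G].$$
So $\mathbb E[\operatorname{Var}(G\mid\mathcal G)]=O(n)$. By (A.4) and Theorem 3.1(ii),
$$\mathbb E\big|\mathbb E[G\mid\mathcal G]\big|\le2\bar\tau\bar M\kappa\Lambda.$$
These two bounds prove (ii).

The same variance argument gives $n^{-1}\sum_iZ_iM_i=\pi+O_P(n^{-1/2})$. The last assertion follows from $\hat\beta-\beta^{late}=G/\sum_iZ_iM_i$. ∎

**Proof of Proposition 4.1.** Conditional on $\mathcal G$ and $D$, the sampled values of $Z_i\varepsilon_i$ are IID and uniformly bounded. Their mean is $O_P(n^{-1/2})$ by Theorem 4.1(ii), so $\sqrt{n'}$ times this mean tends to zero in probability. Their variance is therefore their second moment minus $o_P(1)$, and it is bounded away from zero with probability approaching one.

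Applied conditionally, the Berry–Esseen theorem and Chebyshev's inequality give
$$\frac{\sum_{i\in\mathcal I'}Z_i\varepsilon_i}{\left(\sum_{i\in\mathcal I'}Z_i^2\varepsilon_i^2\right)^{1/2}}\overset d\to N(0,1),$$
which is the claim. ∎
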